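\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\hS}{\hat S}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\sH}{\mathsf H}

\title{Following the Signs: A Short Proof of the ERM Asymptotics of Overparameterized Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erba, Troiani, Zdeborov\'a and Krzakala determined the limiting test error, training loss and weight spectrum of a wide quadratic network trained with weight decay on quadratically many Gaussian samples. We give a short proof of their theorem. It uses no message passing and quotes no universality theorem. We solve a slightly regularized problem with Gordon's inequality and one Taylor expansion. We then pass to the original problem, which is not strongly convex, by observing that fitting a new sample cannot reverse the sign of its residual. The proof covers every global minimum, with or without label noise. It also shows that the limiting equations have exactly one solution, and it does not need the target spectrum to be compactly supported.
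\end{abstract}

\section{Introduction}

Exact learning curves are known for few neural networks whose width grows with the input dimension. The two-layer network with quadratic activation is one of them, and it has become a reference model for overparameterization. It is therefore useful to have a proof of its learning curve that can be checked from beginning to end.

The network has weights $W\in\RR^{m\times d}$, with rows $w_k$ and $m\ge d$, and computes
\begin{equation}
f(x;W)=\frac1{\sqrt m}\sum_{k=1}^m\frac{(w_k\cdot x)^2-|w_k|^2}{d}.
\end{equation}
A target of the same form, with weights $W^*\in\RR^{m^*\times d}$, produces labels $y^\mu=f(x^\mu;W^*)+\sqrt\Delta\,\xi^\mu$ for $\mu\le n$. The inputs $x^\mu\sim\mathcal N(0,I_d)$ and the noise variables $\xi^\mu\sim\mathcal N(0,1)$ are independent. Empirical risk minimization (ERM) returns a global minimum $\hat W$ of
\begin{equation}\label{eq:erm}
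\mathcal L(W)=\sum_{\mu=1}^n\big(y^\mu-f(x^\mu;W)\big)^2+\lambda\|W\|_F^2,
\end{equation}
and it is judged by $e_{\rm test}(W)=\frac12\EE_x\big(f(x;W^*)-f(x;W)\big)^2$. The limit of interest is $d\to\infty$ with $n/d^2\to\alpha$ and $m/d\to\kappa$.

Erba, Troiani, Zdeborov\'a and Krzakala \cite[Theorem 1]{ETZK} described $\hat W$ in this limit by two scalar equations. They rewrite \eqref{eq:erm} as a convex matrix problem and add a ridge penalty of strength $\tau$. They then invoke four substantial results: universality of the optimal loss \cite{BM,XMZK}, universality of overlaps \cite{Dandi}, state evolution for approximate message passing (AMP) with non-separable denoisers \cite{BMN,GB}, and convergence of AMP to the minimizer \cite{Loureiro}. Finally they send $\tau\to0$ in the limiting equations. Their theorem is labelled informal, and the exchange of this limit with $d\to\infty$ is not justified there.

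\paragraph{Our contributions.}
We prove the theorem without any of these four results. The proof has three parts.
\begin{enumerate}
\item For Gaussian sensing matrices, Gordon's inequality leads to an auxiliary problem. One inequality, \eqref{eq:growth}, locates all of its near-minimizers. This replaces the whole AMP analysis.
\item With a small ridge and a logarithmic barrier, the cost of one more sample is given by a Taylor expansion, \eqref{eq:taylor}. This replaces the two universality theorems.
\item The regularized and the original estimator have nearly the same training residuals. Fitting a sample does not reverse the sign of its residual, so their \emph{test} residuals have the same sign. This forces the two estimators to be close, and removes the regularization.
\end{enumerate}
To our knowledge the third argument is new. The first two adapt known methods, credited below, and are proved here in full.

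\paragraph{Further related work.}
The closest work on {\bf universality} is that of Koehler and Sohn \cite{KS} on ellipsoid fitting. They combine a ridge, a log-determinant barrier, sample-by-sample replacement and Gordon's inequality to find the optimal squared fitting error for the same rank-one measurements. The method of Appendix~\ref{app:univ} is theirs, and we give the short special case that we need. It builds on the leave-one-out expansion of \cite{EK} and its use for replacement in \cite{HL}, where statistics of the minimizer are also read off from perturbed optimal values. An optimal value is insensitive to a vanishing ridge, but the test error of a minimizer need not be, and this is why the third part is required. Universality of finitely many AMP iterations with smooth spectral denoisers is proved in \cite{NLS}. The cavity method of \cite{ZLTL} treats Lipschitz losses with a strongly convex or $\ell_1$ penalty. We know of no earlier complete proof for \eqref{eq:erm} itself.

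The {\bf Gaussian comparison} method comes from \cite{Gordon,TOH}, and our analysis of the auxiliary problem is in the spirit of \cite{MM}. Our a priori bound is a standard use of the small-ball method \cite{Mendelson}; see \cite{KRT} for rank-one measurements.

For the Lasso, the {\bf lack of strong convexity} is usually overcome through sparsity of the solution and restricted singular values of the design \cite{BayM,HS}. We need no analogue of this. Comparing residuals with those of a ridge-smoothed estimator appears in \cite{BK}. The fact that randomly shifted signs determine a vector is the principle of {\bf dithered one-bit sensing} \cite{KSW}.

\section{Setting and notations}\label{sec:setting}

For symmetric $d\times d$ matrices we write $\tr=d^{-1}\Tr$, $\langle A,B\rangle=\tr AB$ and $\|A\|^2=\tr A^2=\|A\|_F^2/d$. A scalar added to a matrix stands for a multiple of the identity. The positive part $A_+$ is the projection of $A$ onto the positive semi-definite cone. Constants $C$ do not depend on $d$, and $d$ is taken large.

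We treat $S^*=(W^*)^TW^*/\sqrt{m^*d}$ as deterministic, and $\EE$ averages over the data. We assume that the spectral distribution of $S^*$ converges weakly to a law $\mu^*$ with mean $M^*$ and finite second moment $Q^*$, and that $\tr S^*\to M^*$. The last condition is weaker than $\|S^*\|^2\to Q^*$, which is used in \cite{ETZK}. We also assume $M^*+\Delta>0$. Random targets and the trivial case $M^*=\Delta=0$ are covered in Section~\ref{sec:cons}.

A GOE matrix $Z$ is symmetric, with independent entries $Z_{ij}\sim\mathcal N(0,(1+\mathbf 1_{i=j})/d)$ for $i\le j$. We write $\mu^*_a$ for the free convolution of $\mu^*$ with the semicircle law of radius $2a$. The proof uses the following classical facts.

\paragraph{(F1) Deformed semicircle law.}
Almost surely $\|Z\|\to1$, $\|Z\|_\op\to2$, and for fixed $a>0$ the spectral distribution of $S^*+aZ$ converges weakly to $\mu^*_a$ \cite{PS}. This law has a density \cite{Biane}, mean $M^*$ and second moment $Q^*+a^2$.

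\paragraph{(F2) Gordon's inequality, convex form \cite{Gordon,TOH}.}
Let the matrix $\Gamma$ and the vectors $g,h$ have independent standard Gaussian entries. Let $\Psi(w,p)$ be continuous and convex-concave on a product of compact convex sets. Put
\[
\Phi=\min_w\max_p\ \{p\cdot\Gamma w+\Psi(w,p)\},\qquad
\phi=\min_w\max_p\ \{|w|\,h\cdot p-|p|\,g\cdot w+\Psi(w,p)\}.
\]
Then $\PP(|\Phi-v|>t)\le2\,\PP(|\phi-v|\ge t)$ for all $v\in\RR$ and $t>0$. We take $\Psi=R(w)-|p|^2/4$, with $R$ convex on a relatively open convex set $\mathcal C$. Let the range of $p$ grow to $\RR^n$, and then the range of $w$ to $\mathcal C$. Both values converge pointwise, so by Fatou's lemma the inequality also holds for
\begin{equation}\label{eq:gordon}
\Phi=\inf_{w\in\mathcal C}\big\{|\Gamma w|^2+R(w)\big\},\qquad
\phi=\inf_{w\in\mathcal C}\big\{(|h||w|-g\cdot w)_+^2+R(w)\big\}.
\end{equation}

\paragraph{(F3) Textbook inequalities \cite{BLM,Vershynin}.}
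The Gaussian Poincar\'e inequality is $\Var Y\le\EE|\nabla Y|^2$. The Efron--Stein inequality is $\Var Y\le\sum_\mu\EE(Y-Y_\mu)^2$, where $Y$ is a function of independent samples and $Y_\mu$ does not depend on sample $\mu$. Symmetrization and contraction give
\[
\EE\sup_{\varphi}\sum_\mu\big[\EE\psi(\varphi(x^\mu))-\psi(\varphi(x^\mu))\big]\le2\,\EE\sup_\varphi\sum_\mu\varepsilon_\mu\varphi(x^\mu)
\]
for a class of functions $\varphi$, a $1$-Lipschitz $\psi$ and independent random signs $\varepsilon_\mu$. Lastly, $\EE\|\sum_{\mu\le k}(x^\mu(x^\mu)^T-I_d)\|_\op\le C(\sqrt{kd}+d)$.

\section{Main theorem}

\begin{thm}[Asymptotics of ERM, stated in \cite{ETZK}]\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\alpha,\lambda>0$, $\Delta\ge0$ and $\kappa\ge1$. Put $\tl=\sqrt\kappa\,\lambda$ and $J(a,b)=\int(x-b)_+^2\,d\mu^*_a(x)$. The system
\begin{equation}\label{eq:system}
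\begin{cases}
4\alpha\delta-\dfrac\delta\epsilon=\partial_1J(\delta,\tl\epsilon),\\[2mm]
Q^*+\dfrac\Delta2+2\alpha\delta^2-\dfrac{\delta^2}\epsilon=(1-\tl\epsilon\,\partial_2)J(\delta,\tl\epsilon)
\end{cases}
\end{equation}
has exactly one solution $(\delta,\epsilon)\in(0,\infty)^2$. For every measurable choice $\hat W$ of a global minimum of \eqref{eq:erm},
\begin{equation}\label{eq:limits}
e_{\rm test}(\hat W)\to2\alpha\delta^2-\frac\Delta2,\qquad
d^{-2}\mathcal L(\hat W)\to\frac{\delta^2}{4\epsilon^2}-\frac\tl2\,\partial_2J(\delta,\tl\epsilon)
\end{equation}
in $L^1$, and hence in expectation. The expected empirical distribution of the $d$ singular values of $\hat W/(md)^{1/4}$ converges weakly. Its limit has an atom of mass $\mu^*_\delta((-\infty,\tl\epsilon])$ at zero, and density $2x\,\mu^*_\delta(x^2+\tl\epsilon)$ on $x>0$.
\end{thm}

\noindent\textit{Sketch of the proof.}
The complete proof is in Appendix~\ref{app:proof}. In the variable $S=W^TW/\sqrt{md}$, the problem is least squares over $S\succeq0$ with a trace penalty. Call its minimizer $\hS$. With GOE sensing matrices, \eqref{eq:system} says that $\bar S=(S^*+\delta Z-\tl\epsilon)_+$ is asymptotically optimal for Gordon's auxiliary problem.

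Now add $\tau\|S-S^*\|^2-\tau^2\tr\log S$ to the normalized loss, with $\tau\to0$ slowly, and call the minimizer $S_\tau$. A new sample with residual $r$ raises the unnormalized minimum by about $r^2/(1+\chi)$, and its residual after refitting is about $r/(1+\chi)$. The number $\chi\ge0$ depends only on the old samples. The first formula sees only the variance of $r$, which gives universality and shows that $S_\tau$ has the statistics of $\bar S$.

Let $\hat r$ be the residual of the same new sample at $\hS$, and let primes denote residuals after refitting. Convexity gives $\hat r\hat r'\ge0$ and $\hat r'\approx r'$, and the second formula gives $r'\approx r/(1+\chi)$. So $\hat r$ and $r$ have the same sign with high probability. They also share an independent, asymptotically Gaussian term, which comes from the label noise and from the length of the input. Their signs can then agree only if $\hat r\approx r$, that is, if $\hS\approx S_\tau$.\hfill$\square$

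\section{Consequences of Theorem~\ref{thm:main} and its proof}\label{sec:cons}

\paragraph{All global minima agree.}
By Proposition~\ref{prop:sign}, any two global minima are close to the same matrix $S_\tau$. The mean squared difference between their predictions on a new input therefore tends to zero.

\paragraph{Random targets.}
Suppose $W^*$ is independent of the data and meets the assumptions almost surely, as the Marchenko--Pastur target of \cite{ETZK} does. Then Theorem~\ref{thm:main} holds conditionally on $W^*$. By Lemma~\ref{lem:apriori}, the conditional expectations in \eqref{eq:limits} are at most $C(1+\tr S^*)^2$. They may be averaged over $W^*$ whenever this bound is uniformly integrable, for instance for Gaussian weights.

\paragraph{The trivial case.}
If $M^*=\Delta=0$, every pair $(0,\epsilon)$ solves \eqref{eq:system}, so there is no uniqueness to prove. The three limits still hold with $\delta=0$. Indeed $\ell(\hS)\le\ell(S^*)\to0$ in the notation of Appendix~\ref{app:map}, and Lemma~\ref{lem:apriori} applies.

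\section{Discussion and limitations}

The sign argument needs no information on the rank, the uniqueness or the largest eigenvalue of $\hS$, and this is what keeps the proof short. It gives no rate of convergence. Since the spectrum converges only weakly, it does not determine the exact rank of $\hat W$. We use the square loss in the replacement step, and the Gaussian law of the inputs in the last step. As in the original theorem, the cases $\lambda=0$ and $m<d$ are not covered.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The proof is arranged as follows.
\begin{enumerate}
\item Sections~\ref{app:map} and~\ref{app:scalar} set up the matrix problem and find a solution of \eqref{eq:system}.
\item Sections~\ref{app:gauss} and~\ref{app:univ} solve the regularized problem, first for GOE matrices and then for the actual data.
\item Section~\ref{app:sign} removes the regularization, and Section~\ref{app:end} concludes.
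\end{enumerate}

\subsection{The matrix model and an a priori bound}\label{app:map}

Following \cite{ETZK}, put $S=W^TW/\sqrt{md}$ and $X(x)=(xx^T-I_d)/\sqrt d$, so that $f(x;W)=\Tr[X(x)S]$. With $X^\mu=X(x^\mu)$ and $\lambda_d=\lambda\sqrt{m/d}\to\tl$, the normalized loss $d^{-2}\mathcal L(W)$ equals
\[
\ell(S)=\frac1{d^2}\sum_{\mu=1}^nr_\mu(S)^2+\lambda_d\tr S,\qquad
r_\mu(S)=\Tr[X^\mu(S^*-S)]+\sqrt\Delta\,\xi^\mu .
\]
Every $S\succeq0$ comes from some $W$, because $m\ge d$. Hence $\hS=\hat W^T\hat W/\sqrt{md}$ minimizes $\ell$ over $S\succeq0$. Diagonalizing $A$ shows that, both for $X=X(x)$ and for a GOE matrix $X$,
\begin{equation}\label{eq:moments}
\EE\Tr XA=0,\qquad\EE(\Tr XA)^2=2\|A\|^2,\qquad\EE(\Tr XA)^4\le60\|A\|^4 .
\end{equation}
In particular $e_{\rm test}(\hat W)=\|\hS-S^*\|^2$. Note that $\ell(S^*)=\Delta|\xi|^2/d^2+\lambda_d\tr S^*$ has bounded moments of every order.

\begin{lem}\label{lem:apriori}
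$\EE\|\hS-S^*\|^4\le C\,\EE[\ell(S^*)^2+\ell(S^*)^4]$, with $C$ independent of $S^*$.
\end{lem}

\begin{proof}
Let $\psi(t)=\min(|t|,1)$. By \eqref{eq:moments} and the Paley--Zygmund inequality, there is $c>0$ with $\EE\psi(\Tr XA)\ge3c$ whenever $\|A\|=1$. Put
\[
Y=\sup_{\tr|A|\le\rho}\Big\{\EE\psi(\Tr XA)-\frac1n\sum_\mu\psi(\Tr X^\mu A)\Big\}.
\]
By (F3), $\EE Y\le\frac{2\rho d}n\EE\|\sum_\mu\varepsilon_\mu X^\mu\|_\op\le C\rho$, where we split the sum according to the signs. Fix $\rho>0$ so that $\EE Y\le c$. One sample changes $Y$ by at most $1/n$, so $\PP(Y>2c)\le C/d^2$ by Efron--Stein. On $\{Y\le2c\}$, every $A$ satisfies
\[
\|A\|\le\frac1\rho\tr|A|+\frac1{cn}\sum_\mu|\Tr X^\mu A|,
\]
because for $\|A\|=1$ one of the two terms is at least $1$. Take $A=\hS-S^*$. Since $\ell(\hS)\le\ell(S^*)$, the two terms are at most $C\ell(S^*)$ and $C\ell(S^*)^{1/2}$. On $\{Y>2c\}$, which is independent of $\ell(S^*)$, use instead $\|A\|^4\le d^2(\tr|A|)^4\le Cd^2\ell(S^*)^4$.
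\end{proof}

\subsection{The scalar equations}\label{app:scalar}

Let $Z$ be a GOE matrix and $S_{a,b}=(S^*+aZ-b)_+$. The projection property reads
\begin{equation}\label{eq:proj}
\langle S^*+aZ-b-S_{a,b},\,S-S_{a,b}\rangle\le0\qquad\text{for all }S\succeq0 .
\end{equation}

\begin{lem}\label{lem:scalar}
The function $J$ is $C^1$ on $(0,\infty)^2$. Almost surely, for all $a,b>0$,
\begin{gather*}
\langle Z,S_{a,b}-S^*\rangle\to K:=\tfrac12\partial_1J,\qquad
\tr S_{a,b}\to T:=-\tfrac12\partial_2J,\\
\|S_{a,b}-S^*\|^2\to e:=Q^*-J+a\,\partial_1J+b\,\partial_2J .
\end{gather*}
Moreover, \eqref{eq:system} has a solution in $(0,\infty)^2$.
\end{lem}

\begin{proof}
Consider
\[
j(a,b)=\|S_{a,b}\|^2-\|S^*\|^2-2a\langle Z,S^*\rangle
=\|aZ-b\|^2-2b\tr S^*-\|(b-aZ-S^*)_+\|^2 .
\]
The last matrix has bounded operator norm because $S^*\succeq0$. So (F1) gives $j\to J-Q^*$ at all rational $a,b>0$, almost surely. The gradient $\nabla j=2(\langle Z,S_{a,b}-S^*\rangle,-\tr S_{a,b})$ is bounded at the origin and Lipschitz, uniformly in $d$, since projections are contractions. By Arzel\`a--Ascoli, $J$ is $C^1$ and $(j,\nabla j)$ converges locally uniformly. This gives the first two limits. The third follows from $\|S_{a,b}-S^*\|^2=-j+a\partial_1j+b\partial_2j$, which holds because $\|S_{a,b}\|^2=\langle S_{a,b},S^*+aZ-b\rangle$.

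With $(a,b)=(\delta,\tl\epsilon)$, the system \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:system2}
\frac Ka+\frac\tl{2b}=2\alpha,\qquad 2\alpha a^2-e=\frac\Delta2 .
\end{equation}
The map $a\mapsto\tr S_{a,b}$ is convex on $\RR$ and its limit is even, so $T$ is nondecreasing in $a>0$. Since $J(a,b)=2\int_b^\infty T(a,t)\,dt$, it follows that $K$ is nonnegative and nonincreasing in $b$. Also $K\le2T$, because $\|Z\|_\op\to2$ and $\langle Z,S^*\rangle$ is a centered Gaussian with variance at most $2(\tr S^*)^2/d$. Thus $K\to0$ as $b\to\infty$. The first equation of \eqref{eq:system2} therefore has a unique root $b=b(a)\ge b_0:=\tl/(4\alpha)$, which is continuous in $a$.

We follow $2\alpha a^2-e$ along this curve. As $a\to0$ we have $e\ge(M^*-T)^2$ and $\limsup T\le\int(x-b_0)_+d\mu^*$. This integral is less than $M^*$ if $M^*>0$. Since $M^*+\Delta>0$, we get $2\alpha a^2-e<\Delta/2$ for small $a$. For large $a$, \eqref{eq:proj} with $S=S^*$ gives $e\le aK+b(M^*-T)$. Using $T\ge K/2$ and the first equation,
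\[
2\alpha a^2-e\ \ge\ \frac{\tl a^2}{2b}+b(\alpha a-M^*)-\frac{\tl a}4\ \ge\ a\sqrt{2\tl(\alpha a-M^*)}-\frac{\tl a}4\ \longrightarrow\ \infty .
\]
The intermediate value theorem gives a solution.
\end{proof}

From now on $(\delta,\epsilon)\in(0,\infty)^2$ is \emph{any} solution of \eqref{eq:system}. We set
\[
\bar S=S_{\delta,\tl\epsilon},\qquad u=\frac\delta{2\epsilon},\qquad
\bar e=2\alpha\delta^2-\frac\Delta2,\qquad\bar T=T(\delta,\tl\epsilon),\qquad\bar L=u^2+\tl\bar T .
\]
The limits claimed in \eqref{eq:limits} are $\bar e$ and $\bar L$. Let $\nu$ be the image of $\mu^*_\delta$ under $x\mapsto(x-\tl\epsilon)_+$. An \emph{observable} $q(S)$ is one of
\[
\|S-S^*\|^2,\qquad\tr S,\qquad\tr\log(z+S)\quad(z\ge1\text{ fixed}).
\]
By Lemma~\ref{lem:scalar} and (F1), $q(\bar S)$ converges almost surely. Its limit $\bar q$ is $\bar e$, $\bar T$ or $\int\log(z+x)\,d\nu(x)$, respectively.

\subsection{The Gaussian model}\label{app:gauss}

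For an observable $q$, a small $\tau>0$ and $s\in\{0,\pm\frac12\}$, define on $S\succ0$
\[
R_s(S)=\tau\|S-S^*\|^2+s\tau\,q(S)-\tau^2\tr\log S .
\]
This function is strongly convex, because $|\nabla^2q[D,D]|\le2\|D\|^2$. It blows up at the boundary of the cone, and
\begin{equation}\label{eq:Rlower}
R_s(S)\ge\tfrac\tau2\|S-S^*\|^2-C\tau(1+\tr S).
\end{equation}
Let $V_s=\min(\ell+R_s)$. Let $V_s^G$ be the same minimum with the $X^\mu$ replaced by independent GOE matrices.

\begin{lem}\label{lem:gauss}
There is a deterministic sequence $\tau\to0$ with $\tau\ge1/\log d$ such that, for every $q$ and $s$,
\[
V_s^G=\bar L+\tau(\bar e+s\bar q)+o_\PP(\tau).
\]
\end{lem}

\begin{proof}
Put $w(S)=(\sqrt2(S-S^*),\sqrt\Delta)$, so that $|w(S)|^2=2\|S-S^*\|^2+\Delta$. In the GOE model the vector of residuals is $\Gamma w(S)$, with $\Gamma$ standard Gaussian. A standard Gaussian vector in the space of $w$ is $g=(dZ/\sqrt2,g_0)$, with $g_0\sim\mathcal N(0,1)$. By \eqref{eq:gordon} it suffices to prove the expansion for $\min(\cA+R_s)$, where
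\[
\cA(S)=U(w(S))^2+\lambda_d\tr S,\qquad U(w)=d^{-1}(|h||w|-g\cdot w)_+ .
\]
We argue on the almost sure event where $|h|/d\to\sqrt\alpha$, $g_0/d\to0$ and the limits of Section~\ref{app:scalar} hold. There $d^{-1}g\cdot w(S)=\langle Z,S-S^*\rangle+o(1)$, and $U$ is positively homogeneous and $O(1)$-Lipschitz. For $\bar w=w(\bar S)$, the equations \eqref{eq:system2} say that
\[
|\bar w|\to2\sqrt\alpha\,\delta,\qquad U(\bar w)\to u,\qquad\text{and hence}\quad\cA(\bar S)\to\bar L .
\]

\emph{Claim: every sequence $S\succeq0$ with $\cA(S)\le\bar L+o(1)$ satisfies $\|S-\bar S\|\to0$.}
Write $w=w(S)$. Both $\tr S$ and $U(w)$ are bounded. So is $|w|$, because $|\langle Z,S-S^*\rangle|\le\|Z\|_\op(\tr S+\tr S^*)$. Expanding $U(w)^2$ around $u$ gives
\begin{align}
\cA(S)-\bar L&\ge(U(w)-u)^2+2u\sqrt\alpha\,(|w|-|\bar w|)+\langle\tl-2uZ,S-\bar S\rangle-o(1)\notag\\
&\ge(U(w)-u)^2+\frac1{2\epsilon}\big(|w||\bar w|-w\cdot\bar w\big)-o(1).\label{eq:growth}
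\end{align}
The second line uses $2u\sqrt\alpha=|\bar w|/(2\epsilon)+o(1)$, and \eqref{eq:proj} in the form $\langle\tl-2uZ,S-\bar S\rangle\ge-\bar w\cdot(w-\bar w)/(2\epsilon)$. Both terms in \eqref{eq:growth} are nonnegative, so both tend to zero. With $c=|w|/|\bar w|$, the second gives $|w-c\bar w|^2=2c(|w||\bar w|-w\cdot\bar w)\to0$. Then $U(w)=cu+o(1)$, and the first gives $c\to1$. This proves the claim.

The claim applies to a minimizer $S_0$ of $\cA$. Hence $\min\cA\to\bar L$, and we can choose a deterministic $\tau\ge1/\log d$ tending to zero so slowly that $\min\cA=\bar L+o_\PP(\tau)$. Evaluating at $S_0+\tau^2$ gives
\[
\min(\cA+R_s)\le\min\cA+\tau(\bar e+s\bar q)+o(\tau).
\]
By this bound and \eqref{eq:Rlower}, the minimizer $S_1$ of $\cA+R_s$ has bounded trace and satisfies $\cA(S_1)\le\bar L+o(1)$. The claim applies to $S_1$ too. As $\tr\log S_1\le\tr S_1$, we get $R_s(S_1)\ge\tau(\bar e+s\bar q)-o(\tau)$, which is the matching lower bound.
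\end{proof}

We keep this sequence $\tau$ for the rest of the proof.

\subsection{Adding one sample, and data universality}\label{app:univ}

Take at most $n$ independent samples, each with a sensing matrix of either kind, $X(x)$ or GOE. Let $\Lambda=d^2(\ell+R_s)$ be their objective and $S$ its minimizer. Let $\sH$ be half the Hessian of $\Lambda$ at $S$, as an operator on symmetric matrices with the Frobenius product. Its quadratic form is
\begin{align}
H(D)&=\sum_\mu(\Tr X^\mu D)^2+\tau d\|D\|_F^2+\frac{s\tau d^2}2\nabla^2q[D,D]+\frac{\tau^2d}2\|S^{-1/2}DS^{-1/2}\|_F^2\label{eq:H}\\
&\ge\frac{\tau d}2\|D\|_F^2+\frac{\tau^2d}2\|S^{-1/2}DS^{-1/2}\|_F^2 .\label{eq:Hlower}
\end{align}
Thus $\|\sH^{-1}\|_\op\le2/(\tau d)$, and $\chi:=\frac2d\Tr\sH^{-1}\le4/\tau$.

Add an independent sample $(X,\xi)$ of either kind, and mark the enlarged problem by primes. Let $r$ and $r'$ be the residuals of the new sample at $S$ and at $S'$. Let $\cI=\min\Lambda'-\min\Lambda$. Optimality of $S$ and $S'$ gives $r'^2\le\cI\le r^2$.

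\begin{lem}\label{lem:one}
Uniformly over these choices, $\EE r^4\le C/\tau^2$ and
\begin{equation}\label{eq:one}
\EE\Big|\cI-\frac{r^2}{1+\chi}\Big|+\EE\big((1+\chi)r'-r\big)^2\le Cd^{-1/3}.
\end{equation}
If $s=0$, then also $\EE[(1+\chi')^2r'^2]\le8\,\EE r^2+o(1)$.
\end{lem}

\begin{proof}
By \eqref{eq:Rlower}, $\frac\tau2\|S-S^*\|^2\le1+(\ell+R_s)(S^*+I_d)\le C+\ell(S^*+I_d)$. The right side is bounded in $L^2$, so \eqref{eq:moments} gives $\EE r^4\le C/\tau^2$.

\emph{Taylor expansion.}
Put $k=\Tr[X\,\sH^{-1}(X)]$ and $\theta=2|r|/(\tau\sqrt d)$. We show that, deterministically,
\begin{equation}\label{eq:det}
\Big|\cI-\frac{r^2}{1+k}\Big|+\Big(r'-\frac r{1+k}\Big)^2\le40\,\theta r^2 .
\end{equation}
The left side is at most $5r^2$, so we may assume $0<\theta\le1/8$. The only non-quadratic terms of $\Lambda$ are multiples of $\Tr\log P$, with $P=S$ or $P=z+S$. A step $D$ changes $\Tr\log P$ by $\sum_i\log(1+t_i)$, where the $t_i$ are the eigenvalues of $P^{-1/2}DP^{-1/2}$. On the ellipsoid $H(D)\le2r^2$, \eqref{eq:Hlower} gives $|t_i|\le\theta$ in both cases. In particular $S+D\succ0$. Since $|\log(1+t)-t+t^2/2|\le\theta t^2$ for $|t|\le\theta$, and $\nabla\Lambda(S)=0$, we get on this ellipsoid
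\begin{equation}\label{eq:taylor}
|\Lambda(S+D)-\Lambda(S)-H(D)|\le2\theta H(D)\le4\theta r^2 .
\end{equation}
On its boundary $\Lambda(S+D)-\Lambda(S)\ge3r^2/2$, whereas $\Lambda(S')-\Lambda(S)\le r^2$. By convexity, $D'=S'-S$ lies inside.

The quadratic $G(D)=H(D)+(r-\Tr XD)^2$ is minimized at $D_0=r\,\sH^{-1}(X)/(1+k)$, which also lies inside. Its minimum is $r^2/(1+k)$, and $r-\Tr XD_0=r/(1+k)$. So \eqref{eq:taylor} gives $|\cI-G(D_0)|\le4\theta r^2$ and
\[
\big(\Tr X(D'-D_0)\big)^2\le G(D')-G(D_0)\le8\theta r^2 .
\]
This proves \eqref{eq:det}.

\emph{Concentration of $k$.}
Condition on the old samples. By \eqref{eq:moments}, $k$ has mean $\chi$. If $X=X(x)$, then $\nabla_xk=4d^{-1/2}\,\sH^{-1}(X)\,x$, and the Poincar\'e inequality gives
\[
\Var k\le\frac{C}{\tau^2d^3}\,\EE\big[\|X\|_F^2|x|^2\big]\le\frac C{\tau^2d}.
\]
For a GOE matrix the same computation applies without the factor $|x|^2$. Hence
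\[
\EE\big[\theta r^2+|k-\chi|r^2\big]\le C\tau^{-5/2}d^{-1/2}.
\]
Now \eqref{eq:one} follows from \eqref{eq:det}, because $|\frac1{1+k}-\frac1{1+\chi}|\le\min(1,|k-\chi|)$, $\chi\le4/\tau$ and $1/\tau\le\log d$.

\emph{The last assertion.}
Let $s=0$. If $\theta\le1/8$, then $S'\preceq\frac98S$. So \eqref{eq:H} gives $H'\ge H/2$, and therefore $\chi'\le2\chi$. If $\theta>1/8$, then $(1+\chi')^2r'^2\le C\tau^{-2}\theta r^2$. Thus $\EE[(1+\chi')^2r'^2]\le4\,\EE[(1+\chi)^2r'^2]+o(1)$, and we apply \eqref{eq:one}.
\end{proof}

Let $S_\tau$ be the minimizer of $\ell+R_0$ for the actual data.

\begin{prop}\label{prop:reg}
In probability, $q(S_\tau)\to\bar q$ for every observable $q$, and $\ell(S_\tau)\to\bar L$.
\end{prop}

\begin{proof}
By \eqref{eq:moments}, $\EE[r^2/(1+\chi)]$ is the same for both kinds of new sample. Replacing the samples one at a time and using \eqref{eq:one}, we get $|\EE V_s-\EE V_s^G|\le Cd^{-1/3}$. By Efron--Stein and $0\le\cI\le r^2$, both variances are at most $C/(\tau d)^2$. So the expansion of Lemma~\ref{lem:gauss} also holds for $V_s$. The inequalities $V_s\le V_0+s\tau q(S_\tau)$ for $s=\pm\frac12$ then give $q(S_\tau)\to\bar q$. Finally, $V_0\to\bar L$ and
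\[
\ell(S_\tau)-\tau^2\tr S_\tau\le V_0\le(\ell+R_0)(S_\tau+\tau)\le\ell(S_\tau)+o_\PP(1),
\]
since the shift by $\tau$ moves the vector of residuals by $O_\PP(\tau d)$.
\end{proof}

\subsection{Removing the regularization}\label{app:sign}

\begin{prop}\label{prop:sign}
$\EE\|\hS-S_\tau\|^2\to0$, and $\ell(\hS)\to\bar L$ in probability.
\end{prop}

\begin{proof}
\emph{Step 1: the training residuals agree.}
The function $\ell$ is quadratic and $\hS$ minimizes it over a convex set. Hence, for all $S\succeq0$,
\begin{equation}\label{eq:fit}
\frac1{d^2}\sum_\mu\big(r_\mu(S)-r_\mu(\hS)\big)^2\le\ell(S)-\ell(\hS).
\end{equation}
In particular, all minimizers have the same residuals. Since $\nabla\ell(S_\tau)=2\tau(S^*-S_\tau)+\tau^2S_\tau^{-1}$, convexity gives
\begin{equation}\label{eq:gap}
0\le\ell(S_\tau)-\ell(\hS)\le\langle\nabla\ell(S_\tau),S_\tau-\hS\rangle
\le\tau\big(\|\hS-S^*\|^2-\|S_\tau-S^*\|^2+\tau\big).
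\end{equation}
By Lemma~\ref{lem:apriori} and exchangeability of the samples,
\begin{equation}\label{eq:close}
\EE\|S_\tau-S^*\|^4\le C,\qquad\EE\big(r_\mu(S_\tau)-r_\mu(\hS)\big)^2\le C\tau\quad\text{for each }\mu .
\end{equation}
The same proof gives \eqref{eq:close} with $n\pm1$ samples. Combining \eqref{eq:fit} and \eqref{eq:gap} with Proposition~\ref{prop:reg}, we also get, in probability,
\begin{equation}\label{eq:train}
\ell(\hS)\to\bar L,\qquad\frac1{d^2}\sum_\mu r_\mu(S)^2\to u^2\ \text{ for }S\in\{S_\tau,\hS\},\qquad\tr\hS\to\bar T .
\end{equation}

\emph{Step 2: $\chi$ is bounded in probability.}
Let $\chi$ now belong to the $n$ actual samples, with $s=0$. Apply the last assertion of Lemma~\ref{lem:one} to the addition of sample $n$ to the first $n-1$. By exchangeability and \eqref{eq:close},
\[
\EE\Big[(1+\chi)^2\,\frac1n\sum_\mu r_\mu(S_\tau)^2\Big]=\EE\big[(1+\chi)^2r_n(S_\tau)^2\big]\le C .
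\]
The average on the left tends to $u^2/\alpha>0$ by \eqref{eq:train}. So $\chi=O_\PP(1)$.

\emph{Step 3: the test residuals have the same sign.}
Draw a new sample $(x,\xi)$. Let $\hat r$ and $r$ be its residuals at $\hS$ and $S_\tau$; both are bounded in $L^4$ by \eqref{eq:moments}. Let $\hat r'$ and $r'$ be its residuals at the corresponding minimizers $\hS'$ and $S_\tau'$ for $n+1$ samples. Then
\[
\hat r\,\hat r'\ge0 .
\]
Otherwise the new residual would vanish at some point of the segment $[\hS,\hS']$. By convexity, the $n$-sample loss at that point is at most its value at $\hS'$. That point would then be strictly better than $\hS'$ for the $n+1$ samples, a contradiction.

By \eqref{eq:one}, $r=(1+\chi)r'+o_\PP(1)$. By \eqref{eq:close}, $r'=\hat r'+o_\PP(1)$. With Step 2, these give
\begin{equation}\label{eq:sign}
\hat r\,r=(1+\chi)\,\hat r\,\hat r'+o_\PP(1)\ge-o_\PP(1).
\end{equation}

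\emph{Step 4: equal signs force equal residuals.}
Separate the length of $x$ from its direction:
\[
X(x)=\frac\zeta d\,I_d+\frac{|x|^2}d\,X^\circ,\qquad\zeta=\frac{|x|^2-d}{\sqrt d},\qquad X^\circ=X\Big(\frac{\sqrt d\,x}{|x|}\Big).
\]
Both $\tr(S^*-\hS)$ and $\tr(S^*-S_\tau)$ tend to $\gamma:=M^*-\bar T$, and $|x|^2/d\to1$. Therefore
\[
\hat r=\omega+\hat v+o_\PP(1),\qquad r=\omega+v+o_\PP(1),\qquad\omega=\sqrt\Delta\,\xi+\gamma\zeta,
\]
where $\hat v=\Tr[X^\circ(S^*-\hS)]$ and $v=\Tr[X^\circ(S^*-S_\tau)]$. The pair $(\hat v,v)$ is tight and independent of $\omega$, and $\omega$ converges in law to $\mathcal N(0,\Delta+2\gamma^2)$. This variance is positive. Indeed, if $\Delta=0$, then $\ell(\hS)\le\ell(S^*)=\lambda_d\tr S^*$ gives $\bar L\le\tl M^*$, that is, $\tl\gamma\ge u^2>0$.

Consider any subsequential limit in law of $(\omega,\hat v,v)$. By \eqref{eq:sign} it satisfies $(\omega+\hat v)(\omega+v)\ge0$ almost surely. In the limit $\omega$ is independent of $(\hat v,v)$ and gives positive mass to every open interval, so $\hat v=v$ almost surely. Hence $\hat r-r\to0$ in probability. This difference is bounded in $L^4$, so
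\[
2\,\EE\|\hS-S_\tau\|^2=\EE(\hat r-r)^2\to0 .\qedhere
\]
\end{proof}

\subsection{Observables and uniqueness}\label{app:end}

By Propositions~\ref{prop:reg} and~\ref{prop:sign}, $q(\hS)\to\bar q$ for every observable and $\ell(\hS)\to\bar L$, in probability. These variables are bounded in $L^2$, by Lemma~\ref{lem:apriori} and $\ell(\hS)\le\ell(S^*)$. So they converge in $L^1$, which proves \eqref{eq:limits}.

The expected spectral distributions of $\hS$ have bounded means. They are therefore tight, and $\log(z+x)$ is uniformly integrable under them. Every limit point $\nu'$ thus satisfies $\int\log(z+x)\,d\nu'=\int\log(z+x)\,d\nu$ for all $z\ge1$. Differentiating in $z$ shows that the two Stieltjes transforms agree on a half-line, so $\nu'=\nu$. The singular values of $\hat W/(md)^{1/4}$ are the square roots of the eigenvalues of $\hS$, and the image of $\nu$ under the square root is the law in the theorem.

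The solution $(\delta,\epsilon)$ fixed in Section~\ref{app:scalar} was arbitrary, and $\hS$ does not depend on it. The limit of $\|\hS-S^*\|^2$ determines $\delta$, and the limit $u^2=\delta^2/(4\epsilon^2)$ in \eqref{eq:train} then determines $\epsilon$. So the solution is unique, and Theorem~\ref{thm:main} is proved.\hfill$\square$

\end{document}
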